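\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\fisher}{\mathcal{J}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Law}{\mathrm{Law}}

\title{Noise Schedule Design for Diffusion Models: A Telescoping Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kong, Wang and Srikant that a diffusion sampler with a suitable noise schedule has Kullback--Leibler error $\tilde{\mathcal O}(d/n)$ after $n$ steps in dimension $d$.
The proof applies the logarithmic Sobolev inequality to each denoising posterior, with its scale parameter set by the neighboring step.
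All intermediate Fisher informations then cancel, so nothing needs to be known about how they evolve.
The schedule and the constants are explicit, and the data need only a finite second moment and finite Fisher information.
The same argument removes the log-concavity and Gaussian mixture assumptions from the guarantee for closed-form schedules.
\end{abstract}

\section{Introduction}\label{sec:intro}

A diffusion model generates data by undoing a Gaussian noising process in finitely many steps \citep{sohl,ho,song}.
Its accuracy depends on the noise schedule, which divides the noise among those steps.
\citet{kws} prove that, for every admissible drift coefficient, the diffusion coefficient can be chosen so that the Kullback--Leibler (KL) error satisfies
\begin{equation}\label{eq:goal}
    \KL(p_\star\|\hat p_\star)\lesssim \frac dn\log^2\left(\frac Md\cdot\frac{\fisher_\star}{d}\cdot n\right).
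\end{equation}
Here $M$ and $\fisher_\star$ are the second moment and the Fisher information of the data, and there is no early stopping.
Their proof follows the Fisher information along the noising process.
It combines time reversal, Girsanov's theorem, an SDE for the score, Bochner's formula, concavity of entropy power, a higher-order Blachman--Stam inequality, and an Euler--Lagrange equation.

The simplest analyses we know for related samplers are those of \citet{reeves} and \citet{wainwright}.
They are elementary, but they also rest on a curve indexed by the noise level, the minimum mean-squared error (MMSE) of denoising.
One relates the KL error to this curve through the I-MMSE identity, uses its monotonicity to control each step, and then bounds an integral of it.
Their samplers inject a different amount of noise and target a smoothed version of the data, so further work would be needed to reach \eqref{eq:goal}.

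We show that no such curve has to be studied.
As in \citet{reeves}, we split the error of a step into a cross-entropy and an entropy.
We bound the entropy by the logarithmic Sobolev inequality, which has a free scale parameter.
If step $k$ adds noise of variance $\delta_k$ and leads to Fisher information $J_k$, then, in the absence of drift, the scale $\delta_{k-1}$ gives
\[
    \text{error of step }k\;\le\;\frac12\left(\delta_{k-1}J_{k-1}-\delta_kJ_k\right)+\frac d4\log^2\frac{\delta_k}{\delta_{k-1}} .
\]
The first term telescopes, and the second does not involve the data.
Geometric variances then yield \eqref{eq:goal}.
Appendix~\ref{app:related} traces the ingredients to earlier work.

This paper makes the following contributions.
\begin{enumerate}
    \item \textbf{A Short Proof:}
    We prove \eqref{eq:goal} for the same sampler and the same drift coefficients, for every $n\ge2$, and without assumptions on derivatives of the score (Theorem~\ref{thm:main}).
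    None of the tools listed in the first paragraph is used.
    Neither is the I-MMSE or de Bruijn identity, nor any monotonicity or decay of the $J_k$.
    The logarithmic Sobolev inequality is itself proved in a few lines in Appendix~\ref{app:lsi}.

    \item \textbf{Closed-Form Schedules for General Data:}
    \citet[Theorem 3]{kws} analyze an explicit family of schedules for strongly log-concave data and Gaussian mixtures, and leave weaker assumptions to future work.
    We show that neither assumption is needed (Theorem~\ref{thm:schedules}).

    \item \textbf{The Optimal Control Bound:}
    A second choice of the scale recovers their variational upper bound, and with it the guarantee for their optimal control schedule (Proposition~\ref{prop:control}).
\end{enumerate}

\paragraph{General notation.}
We write $\|\cdot\|$ for the Euclidean norm and $\lesssim$ for inequality up to an absolute constant.
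For a continuous function $u$ on $[0,T]$, let $u_{\max}=\max_t|u(t)|$.
A density $p$ has entropy $H(p)=-\int p\log p$.
If $p$ is weakly differentiable, its score is $\nabla\log p=\nabla p/p$ on $\{p>0\}$ and its Fisher information is $\fisher(p)=\E_p\|\nabla\log p\|^2$; otherwise $\fisher(p)=\infty$.

\section{Preliminaries and Problem Setup}\label{sec:setup}

The processes below are those of \citet{kws}.

\paragraph{Forward process.}
A noise schedule is a pair of continuous functions $f\ge0$ and $g>0$ on $[0,T]$, and $\Theta$ is the set of all such pairs.
Data with density $p_\star$ on $\mathbb R^d$ are noised by
\begin{equation}\label{eq:forward}
    dX_t=-f(t)X_t\,dt+\sqrt{g(t)}\,dB_t,\qquad X_0\sim p_\star .
\end{equation}
Let $s_t$ and $\fisher_t$ be the score and the Fisher information of $X_t$, and put
\[
    \alpha_t=\exp\left(-\int_0^tf(u)\,du\right),\qquad
    V_t=\int_0^t\frac{g(u)}{\alpha_u^2}\,du,\qquad
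    \sigma_t^2=\alpha_t^2V_t .
\]

\paragraph{Reverse process.}
Let $h=T/n$ and $t_k=kh$.
The sampler starts from $\hat X_0\sim\N(0,\sigma_T^2I)$ and evaluates the score once per step: for $\tau\in[t_k,t_{k+1})$,
\begin{equation}\label{eq:sampler}
    d\hat X_\tau=\left[f(T-\tau)\hat X_\tau+g(T-\tau)\,s_{T-t_k}(\hat X_{t_k})\right]d\tau+\sqrt{g(T-\tau)}\,dB_\tau .
\end{equation}
Its output $\hat X_T$ has density $\hat p_\star$, and the aim is to choose a schedule that makes $\KL(p_\star\|\hat p_\star)$ small.
Estimated scores are treated in Appendix~\ref{app:score}.

\paragraph{Regularity assumption on data distribution.}
We keep two of the four finiteness conditions in \citet[Assumption 1]{kws}.
\begin{assumption}\label{ass:data}
Both $M=\E\|X_0\|^2$ and $\fisher_\star=\fisher(p_\star)$ are finite.
\end{assumption}

\paragraph{Logarithmic Sobolev inequality.}
Every density $p$ on $\mathbb R^d$ with finite second moment and finite Fisher information satisfies \citep{stam,gross,carlen}
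\begin{equation}\label{eq:lsi}
    -H(p)\le\frac\eta2\,\fisher(p)-\frac d2\log(2\pi e^2\eta)\qquad\text{for all }\eta>0 .
\end{equation}
For $\eta=\E_p\|X\|^2/d$ we also have $H(p)\le\frac d2\log(2\pi e\eta)$, since Gaussians maximize entropy.
Thus \eqref{eq:lsi} includes the Cram\'er--Rao bound
\begin{equation}\label{eq:cr}
    \fisher(p)\,\E_p\|X\|^2\ge d^2 .
\end{equation}

\section{Main Results}\label{sec:results}

Section~\ref{sec:bound} bounds the error in terms of the schedule and deduces \eqref{eq:goal}.
Section~\ref{sec:design} treats the other schedules of \citet{kws}.
Complete proofs are in Section~\ref{sec:proofs}.

\subsection{An Error Bound in Terms of the Schedule}\label{sec:bound}

We use the parametrization of \citet[Theorem 3]{kws}: for $g_0>0$ and a continuous function $q$, let
\begin{equation}\label{eq:gq}
    g_q(t)=g_0\,\alpha_t^2\exp\left(\int_0^tq(u)\,du\right).
\end{equation}
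Every positive, continuously differentiable $g$ has this form, with $q=\dot g/g+2f$.

\begin{theorem}\label{thm:bound}
Under Assumption~\ref{ass:data}, every schedule $(f,g_q)\in\Theta$ with $hf_{\max}\le1/3$ satisfies
\begin{equation}\label{eq:bound}
    \KL(p_\star\|\hat p_\star)\le\frac{M}{2V_T}+\frac{hg_0\fisher_\star}{2}+\frac{dT^2}{4n}\left(q_{\max}+3hf_{\max}^2\right)^2 .
\end{equation}
\end{theorem}

The data enter only through the first two terms, one for each end of the schedule.
Taking $q$ constant gives the main theorem, \citet[Theorem 2]{kws}, in an explicit form.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:data}, let $n\ge2$ and let $f\ge0$ be continuous with $f_{\max}\le(2T)^{-1}\log n$.
Define
\[
    K=\frac{M\fisher_\star}{d^2},\qquad L=\log(1+Kn),\qquad g(t)=\frac{dL}{T\fisher_\star}\,\alpha_t^2\,e^{Lt/T}.
\]
Then $(f,g)\in\Theta$ and
\[
    \KL(p_\star\|\hat p_\star)\le\frac{d}{4n}(L+2)^2\le\frac{7d}{n}\log^2(Kn).
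\]
\end{theorem}

This $g$ depends on the data only through $M$ and $\fisher_\star$.
The schedule in the original proof is in general a different one, defined through the whole trajectory $(\fisher_t)$.
It is covered by Proposition~\ref{prop:control} below.

\subsection{Noise Schedule Design}\label{sec:design}

The next statement is \citet[Theorem 3]{kws} without the requirement that $p_\star$ be strongly log-concave or a Gaussian mixture.

\begin{theorem}\label{thm:schedules}
Under Assumption~\ref{ass:data}, let $\ell=\log(1+n)$ and let $(f,g_q)\in\Theta$ satisfy, for some $c,C>0$,
\[
    2f\le q\le C\ell,\qquad
    g_0\le\frac{Cd\ell}{\fisher_\star},\qquad
    g_0\int_0^T\exp\left(\int_0^tq(u)\,du\right)dt\ge\frac{cMn}{d\ell}.
\]
If $n\ge\frac32CT\ell$, then
\[
    \KL(p_\star\|\hat p_\star)\le\frac dn\left(\frac{\ell}{2c}+\frac{CT\ell}{2}+\frac{9}{16}C^2T^2\ell^2\right).
\]
\end{theorem}

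\citet{kws} give exponential, sigmoid and linear schedules that meet these conditions for large $n$.
All three therefore attain $\tilde{\mathcal O}(d/n)$ error under Assumption~\ref{ass:data} alone.

Finally, we recover the variational bound of \citet[Theorem 1]{kws}.
That bound is an integral involving $\dot\fisher_t$, so we state it for absolutely continuous trajectories.
It is not used in the three theorems above.

\begin{proposition}\label{prop:control}
Under Assumption~\ref{ass:data}, let $(f,g)\in\Theta$ with $hf_{\max}\le1/3$ and with $t\mapsto\fisher_t$ absolutely continuous.
Put $\lambda(t)=2f(t)-\dot\fisher_t/\fisher_t$.
Then
\begin{equation}\label{eq:control}
    \KL(p_\star\|\hat p_\star)\le\frac{M}{2V_T}+\frac{hd}{2}\left(\int_0^T\lambda(t)^2\,dt+9Th^2f_{\max}^4\right).
\end{equation}
The integral is positive, so for a fixed schedule it absorbs the last term once $h$ is small.
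If $f$ is as in Theorem~\ref{thm:main}, $\lambda$ is constant, and $V_T=nM/d$, then the right side is at most $\frac d{2n}\left(2+\log^2(K(n+1))\right)$.
\end{proposition}

The last two conditions are the ones that define the optimal control schedule of \citet{kws}.

\section{Proofs of the Main Results}\label{sec:proofs}

All four results come from one estimate for a single Gaussian step.

\begin{lemma}\label{lem:step}
Let $Y$ have finite second moment and finite Fisher information $J$.
Let $Y'=Y+\sqrt\delta Z$, where $\delta>0$ and $Z\sim\N(0,I)$ is independent of $Y$, and let $S$ and $J'$ be the score and the Fisher information of $Y'$.
Then $J'<\infty$, and for all $a\in\mathbb R$ and $\eta>0$, with $\theta=1-(a-1)^2$,
\[
    \E\,\KL\Big(\Law(Y\mid Y')\,\Big\|\,\N\big(Y'+a\delta S(Y'),\delta I\big)\Big)
    \le\frac12\left(\eta J-\theta\delta J'\right)+\frac d4\log^2\frac\delta\eta .
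\]
\end{lemma}

\begin{proof}
The divergence is a cross-entropy minus an entropy, and we treat the two in turn.

Differentiating the Gaussian convolution gives Tweedie's formula $\E[Z\mid Y']=-\sqrt\delta\,S(Y')$.
Hence $J'<\infty$ and $\E\langle Z,S(Y')\rangle=-\sqrt\delta J'$.
The expected cross-entropy is therefore
\begin{equation}\label{eq:cross}
    \frac d2\log(2\pi\delta)+\frac12\E\big\|Z+a\sqrt\delta\,S(Y')\big\|^2
    =\frac d2\log(2\pi e\delta)-\frac12\theta\delta J' .
\end{equation}

Let $p$ be the density of $Y$.
Given $Y'=y$, the density of $Y$ is $p_y(x)\propto p(x)e^{-\|y-x\|^2/(2\delta)}$, with score $\nabla\log p(x)+(y-x)/\delta$.
Since $Z$ is centered and independent of $Y$,
\[
    \E\,\fisher(p_{Y'})=\E\big\|\nabla\log p(Y)+Z/\sqrt\delta\big\|^2=J+d/\delta .
\]
Applying \eqref{eq:lsi} to $p_{Y'}$ and averaging gives
\begin{equation}\label{eq:entropy}
    -\E\,H(p_{Y'})\le\frac\eta2\left(J+\frac d\delta\right)-\frac d2\log(2\pi e^2\eta).
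\end{equation}

With $u=\log(\delta/\eta)$, the right sides of \eqref{eq:cross} and \eqref{eq:entropy} add up to
\[
    \frac12\left(\eta J-\theta\delta J'\right)+\frac d2\left(e^{-u}-1+u\right).
\]
For $u\ge0$ we have $e^{-u}-1+u\le u^2/2$, which proves the claim for $\eta\le\delta$.
For $\eta>\delta$ the claim is weaker than the case $\eta=\delta$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:bound}.}
We write both processes as Markov chains with Gaussian steps and sum Lemma~\ref{lem:step} along them.

\medskip\noindent\textbf{Step 1: Rescaling.}
Let $Y_k=X_{t_k}/\alpha_{t_k}$, $\hat Y_k=\hat X_{T-t_k}/\alpha_{t_k}$ and $\delta_k=V_{t_k}-V_{t_{k-1}}$.
The variable $Y_k$ has score $S_k(y)=\alpha_{t_k}s_{t_k}(\alpha_{t_k}y)$ and Fisher information $J_k=\alpha_{t_k}^2\fisher_{t_k}$.
Dividing by $\alpha$ removes the linear drift from \eqref{eq:forward} and \eqref{eq:sampler}, which integrate to
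\begin{align*}
    Y_k&=Y_{k-1}+\sqrt{\delta_k}\,Z_k, & Y_0&\sim p_\star,\\
    \hat Y_{k-1}&=\hat Y_k+a_k\delta_kS_k(\hat Y_k)+\sqrt{\delta_k}\,\hat Z_k, & \hat Y_n&\sim\N(0,V_TI).
\end{align*}
Each chain is driven by independent standard Gaussians, $\hat Y_0\sim\hat p_\star$, and
\[
    a_k=\frac1{\delta_k}\int_{t_{k-1}}^{t_k}\frac{\alpha_t}{\alpha_{t_k}}\,\dot V_t\,dt\in\left[1,e^{hf_{\max}}\right].
\]
Since $hf_{\max}\le\frac13$, we have $0\le a_k-1\le\frac32hf_{\max}\le\frac12$.
Thus $\theta_k=1-(a_k-1)^2$ lies in $[\frac34,1]$, and
\begin{equation}\label{eq:theta}
    0\le\log\frac1{\theta_k}\le\frac{1-\theta_k}{\theta_k}\le3h^2f_{\max}^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: Error Decomposition.}
By data processing, $\KL(p_\star\|\hat p_\star)$ is at most the divergence between the laws of $(Y_n,\dots,Y_0)$ and $(\hat Y_n,\dots,\hat Y_0)$.
Both sequences are Markov, so the chain rule splits this into an initial divergence and $n$ divergences of the form in Lemma~\ref{lem:step}.
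By convexity, the initial one is at most $\E\,\KL(\N(Y_0,V_TI)\|\N(0,V_TI))=M/(2V_T)$.
Hence, for any $\eta_1,\dots,\eta_n>0$,
\begin{equation}\label{eq:master}
    \KL(p_\star\|\hat p_\star)\le\frac M{2V_T}
    +\frac12\sum_{k=1}^n\left(\eta_kJ_{k-1}-\theta_k\delta_kJ_k\right)
    +\frac d4\sum_{k=1}^n\log^2\frac{\delta_k}{\eta_k}.
\end{equation}
The form \eqref{eq:gq} of $g$ has not been used so far.

\medskip\noindent\textbf{Step 3: Telescoping.}
Put $\theta_0=1$ and $\delta_0=hg_0$, and choose $\eta_k=\theta_{k-1}\delta_{k-1}$.
The first sum in \eqref{eq:master} collapses to $\delta_0J_0-\theta_n\delta_nJ_n\le hg_0\fisher_\star$.
For the second, extend $\dot V_t=g_0\exp(\int_0^tq)$ by the constant $g_0$ on $[-h,0]$.
Then $\delta_0,\dots,\delta_n$ are the integrals of $\dot V$ over consecutive intervals of length $h$, and $\log\dot V$ is $q_{\max}$-Lipschitz.
It follows that $|\log(\delta_k/\delta_{k-1})|\le hq_{\max}$.
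By \eqref{eq:theta}, the second sum is at most $nh^2(q_{\max}+3hf_{\max}^2)^2$, which proves \eqref{eq:bound}. \qed

\paragraph{Proof of Theorem~\ref{thm:main}.}
The schedule is \eqref{eq:gq} with $q=L/T$ and $g_0=dL/(T\fisher_\star)$, so
\[
    V_T=\frac d{\fisher_\star}\left(e^L-1\right)=\frac{nM}d,\qquad hg_0\fisher_\star=\frac{dL}n .
\]
The hypothesis on $f$ gives
\begin{equation}\label{eq:fsmall}
    hf_{\max}\le\frac{\log n}{2n}\le\frac13,\qquad 3Thf_{\max}^2\le\frac{3\log^2n}{4n}\le1 .
\end{equation}
By Theorem~\ref{thm:bound},
\[
    \KL(p_\star\|\hat p_\star)\le\frac d{2n}+\frac{dL}{2n}+\frac d{4n}(L+1)^2\le\frac d{4n}(L+2)^2 .
\]
Finally, $K\ge1$ by \eqref{eq:cr}, so $Kn\ge2$ and $L+2\le\log(Kn)+\log\frac32+2\le5\log(Kn)$. \qed

\paragraph{Proof of Theorem~\ref{thm:schedules}.}
The hypotheses give $f_{\max}\le C\ell/2$ and $hf_{\max}\le1/3$.
Hence $q_{\max}+3hf_{\max}^2\le\frac32C\ell$.
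They also give $hg_0\fisher_\star\le CTd\ell/n$ and $V_T\ge cMn/(d\ell)$.
Substitute these three bounds into \eqref{eq:bound}. \qed

\paragraph{Proof of Proposition~\ref{prop:control}.}
All Fisher informations are positive by \eqref{eq:cr}.
Choose $\eta_k=\theta_k\delta_kJ_k/J_{k-1}$ in \eqref{eq:master}, so that every term of the first sum vanishes.
Since $\lambda(t)=-\frac d{dt}\log(\alpha_t^2\fisher_t)$, we have $\log(J_{k-1}/J_k)=\int_{t_{k-1}}^{t_k}\lambda$.
By Cauchy--Schwarz and \eqref{eq:theta},
\[
    \log^2\frac{\delta_k}{\eta_k}
    =\left(\int_{t_{k-1}}^{t_k}\lambda(t)\,dt+\log\frac1{\theta_k}\right)^2
    \le2h\int_{t_{k-1}}^{t_k}\lambda(t)^2\,dt+18h^4f_{\max}^4 .
\]
Summing over $k$ gives \eqref{eq:control}.

In Lemma~\ref{lem:step} we must have $J'<J$, since otherwise $a=1$ and $\eta$ slightly below $\delta$ would make the right side negative.
Thus $\int_0^T\lambda=\log(J_0/J_n)>0$, and so $\int_0^T\lambda^2>0$.

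If $V_T=nM/d$, then $\E\|Y_n\|^2=(n+1)M$, and \eqref{eq:cr} gives $J_0/J_n\le K(n+1)$.
For constant $\lambda$ this yields $h\int_0^T\lambda^2\le\log^2(K(n+1))/n$.
By \eqref{eq:fsmall} we also have $9Th^3f_{\max}^4\le1/n$, and the last claim follows. \qed

\section{Conclusion}

The $\tilde{\mathcal O}(d/n)$ guarantee follows from the chain rule, Tweedie's formula, and one logarithmic Sobolev inequality per step.
Choosing the scale so that Fisher informations cancel within each step gives the optimal control objective.
Choosing it so that they cancel between steps gives a bound in which the data appear only at the endpoints, and this is why closed-form schedules need no structural assumption.
The second bound is a worst-case one: it does not improve for data of low intrinsic dimension.

\appendix

\section{Additional Related Works}\label{app:related}

Nearly linear dependence on $d$ goes back to \citet{benton} and \citet{conforti}, who use stochastic calculus.
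Theorem~3 of the latter already has logarithmic dependence on the Fisher information, without early stopping or assumptions on derivatives of the score, for an Ornstein--Uhlenbeck sampler on a particular grid.
\citet{koike} also avoids early stopping under a finite Fisher information assumption.

The closest argument to ours is that of \citet{reeves}.
Our Step~2 and the cross-entropy computation \eqref{eq:cross} parallel their Lemma~2, and the stepwise decomposition already underlies the variational bounds of \citet{sohl} and \citet{ho}.
Reeves and Pfister also use geometric steps and a shift of the summation index, and they obtain an error of order $d/n$ times a squared logarithm for a smoothed target.
Their remainder is a mutual information, which is then bounded separately.
\citet{aghapour} and \citet{wainwright} use the MMSE curve to obtain bounds that adapt to the data, which ours do not.

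Inequality \eqref{eq:entropy} is a linearized form of the inequality of \citet{efroimovich} for a Gaussian observation; see \citet{aras} for its relation to logarithmic Sobolev inequalities.
\citet{ccdr} bound one-step divergences between backward kernels by a relative Fisher information, in the analysis of a different sampler.
What we have not seen elsewhere is the choice of the scale in \eqref{eq:lsi} from the neighboring step, and the resulting exact cancellation.
Gaussian data suggest this choice.
If $p_\star$ is an isotropic Gaussian, $f=0$, and $g$ is as in Theorem~\ref{thm:main}, then for $k\ge2$ the law of $Y_{k-1}$ given $Y_k$ is Gaussian with covariance $\delta_{k-1}I$, and \eqref{eq:lsi} is an equality at $\eta=\delta_{k-1}$.

\section{Supplement to Section~\ref{sec:setup}}

\subsection{Proof of the Logarithmic Sobolev Inequality}\label{app:lsi}

For completeness we recall a standard proof of \eqref{eq:lsi}: the transport argument of \citet{cordero} on the line, followed by tensorization.

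Let $d=1$ and $X\sim p$.
Since $\int|p'|\le\sqrt{\fisher(p)}$, we may take $p$ absolutely continuous and vanishing at $\pm\infty$.
Let $F$ be its distribution function, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density.
On the interval $(x_-,x_+)=\{0<F<1\}$, the map $\psi=\Phi^{-1}\circ F$ is nondecreasing and continuously differentiable, $\psi(X)\sim\N(0,1)$, and $p=\varphi(\psi)\psi'$.
Therefore
\[
    -H(p)=-\tfrac12\log(2\pi e)+\E\log\psi'(X).
\]
The density $p$ tends to zero at $x_\pm$.
Use $p(x)\le\int_x^{x_+}|p'|$ to the right of a zero of $\psi$, and $p(x)\le\int_{x_-}^x|p'|$ to its left.
Tonelli's theorem and Cauchy--Schwarz give
\[
    \E\psi'(X)\le\int_{x_-}^{x_+}|\psi|\,|p'|\le\sqrt{\fisher(p)} .
\]
By Jensen's inequality, $\E\log\psi'(X)\le\frac12\log\fisher(p)\le\frac12(\eta\fisher(p)-1-\log\eta)$, which proves \eqref{eq:lsi}.

For general $d$, conditioning reduces entropy, so $H(p)\ge\sum_iH(X_i\mid X_j,\,j\ne i)$.
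The conditional density of $X_i$ has score $\partial_i\log p$, so the expected Fisher informations of these $d$ conditional densities sum to $\fisher(p)$.
Apply the one-dimensional case to each of them and add. \qed

\subsection{Non-Zero Score Matching Error}\label{app:score}

Suppose that \eqref{eq:sampler} is run with an estimate $\hat s$, and measure its error as in \citet{kws} by
\[
    \epsilon_{sc}^2=\sum_{k=1}^n\left(\int_{t_{k-1}}^{t_k}g(t)\,dt\right)e_k,\qquad
    e_k=\E\|\hat s_{t_k}(X_{t_k})-s_{t_k}(X_{t_k})\|^2 .
\]
Then \eqref{eq:bound} holds with $\epsilon_{sc}^2$ added and with $9hf_{\max}^2$ in place of $3hf_{\max}^2$.

Indeed, only the cross-entropy \eqref{eq:cross} changes.
For the rescaled estimate $\hat S$, with both scores evaluated at $Y'$, Tweedie's formula gives
\begin{align*}
    \E\|Z+a\sqrt\delta\,\hat S\|^2
    &=d-\delta J'+\delta\,\E\|a\hat S-S\|^2\\
    &\le d-\left(1-2(a-1)^2\right)\delta J'+2a^2\delta\,\E\|\hat S-S\|^2 .
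\end{align*}
Thus $\theta_k$ becomes $1-2(a_k-1)^2\ge\frac12$, for which \eqref{eq:theta} holds with $9$ in place of $3$.
Step $k$ also acquires the additional error $a_k^2\delta_k\alpha_{t_k}^2e_k$.
By Cauchy--Schwarz, with all integrals over $[t_{k-1},t_k]$,
\[
    a_k^2\delta_k\alpha_{t_k}^2=\frac{\left(\int g/\alpha\right)^2}{\int g/\alpha^2}\le\int g ,
\]
so these additional errors sum to at most $\epsilon_{sc}^2$. \qed

\end{document}
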